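\documentclass[a4paper]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A Short Convergence Proof for the Iterative Deep Ritz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the convergence theorem of Hu, Jin and Wang for the iterative deep Ritz method (IDRM), an inexact iteration for monotone elliptic problems. The proof rests on one midpoint inequality for the potential, and uses no duality map, Galerkin approximation, inverse operator or Bregman distance. It gives the monotone decay of the dual potential with the original step size rule and thresholds, and rates at least as strong as those that the original argument yields. The original theorem states its two bounds on the error norm in a stronger form than that argument supports. We show by examples that this form is false, prove corrected bounds, and recover the stated algebraic rate with a different step size.\\
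\textbf{Key words}: deep Ritz method, monotone operator, inexact iteration, gap function, convergence
\end{abstract}

\section{Introduction}

Many elliptic problems, e.g., convection-diffusion equations, involve a monotone operator that is not the derivative of an energy, and so lie outside the scope of the deep Ritz method \cite{EYu}. For such problems, Hu, Jin and Wang \cite{HJW} proposed the iterative deep Ritz method (IDRM), which approximately minimizes a sequence of convex surrogate losses. Their main result \cite[Theorem 4.1]{HJW} asserts that a dual potential of the residual decreases until it reaches a level set by the learning error, and that the iterates meanwhile approach the solution at a geometric or algebraic rate.

The proof in \cite{HJW}, which is the only one that we know, studies the optimality condition of the surrogate loss. It establishes H\"older continuity of the duality map, solves the optimality condition by Galerkin approximation, Brouwer's theorem and Minty's argument, and estimates the resulting inverse operator. Bregman distances are then used twice: to pass from the current iterate to the exact minimizer, and from there to the next iterate. For related residual iterations with a linear preconditioner in a Hilbert space, a contraction argument in the manner of Zarantonello \cite{Zar} suffices; see \cite{RUNN,NeRI} for recent neural versions. That argument does not cover the nonlinear preconditioner of IDRM, or operators that are only uniformly monotone.

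In this work, we use the values of the surrogate loss and never its optimality condition. A midpoint inequality for the potential gives the minimizer as the limit of a Cauchy sequence, and it compares two consecutive computed iterates directly. Testing the loss on one sphere bounds the error from above and the step length from below. The theorem then follows by comparing exponents. The argument is unaffected when the minimizer lies on the boundary of the feasible set, so the lower bound on the penalty parameter in \cite[Proposition 6.2]{HJW} is not needed. The only external result in the proof is the Ball--Carlen--Lieb inequality \cite{BCL}, which under the hypotheses of \cite{HJW} reduces to the parallelogram law.

One qualification is necessary. The two bounds on the error norm in \cite[Theorem 4.1(ii)]{HJW} are false as printed, even for linear problems. We prove part (i) as printed, and part (ii) in a corrected form that implies what the estimates in \cite{HJW} yield. Remark \ref{rmk:printed} lists the differences. We do not revisit the separate estimate of the learning error in \cite[Theorem 4.2]{HJW}.

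Several ideas below come from earlier work. The use of the dual potential as a Lyapunov function, the step size rule, and the formula for the derivative of the potential are from \cite{HJW}. The dual potential of the residual is a regularized gap function, and its descent under monotonicity goes back to Fukushima \cite{Fuk} and Zhu and Marcotte \cite{ZM}. For potential operators, the same quantity is used in dual space preconditioning \cite{MPTD}. Lemma \ref{lem:step} is an inexact form of the classical duality between strong convexity and smoothness \cite[Section 3.5]{Zal}, and the scalar recursion is solved in the standard way \cite[Section 2.2]{Pol}.

Section \ref{sec:pre} fixes the setting and Section \ref{sec:alg} recalls the method. We state the results in Section \ref{sec:results}, give the counterexamples in Section \ref{sec:examples}, and collect the proofs in Section \ref{sec:proof}. Constants may depend on $p,\rho,R,\mu$ and on the constants $m,M,N$ of the operator, but never on $k$, $\epsilon_M$ or $\eta$. The value of $C$ may change from line to line.

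\section{Preliminaries}\label{sec:pre}

Let $\Omega\subset\mathbb{R}^d$ be a bounded domain and $1<p\le2$. Let $X$ be $W^{1,p}(\Omega)$ or $W_0^{1,p}(\Omega)$, with $\|u\|^p=\int_\Omega|u|^p+|\nabla u|^p\,{\rm d}x$. The norm of the dual space $X'$ is also written $\|\cdot\|$. Given $f\in X'$, let $u^*\in X$ solve
\begin{equation*}
\A(u)=f,\qquad\text{where}\quad \ip{v}{\A(u)}=\int_\Omega v\,a_0(x,u,\nabla u)+\nabla v\cdot a_1(x,u,\nabla u)\,{\rm d}x .
\end{equation*}
We subtract $\A(0)$ from both sides, so that $\A(0)=0$. For a penalty parameter $\mu>0$ and the constant $N>0$ below, set
\begin{equation*}
V_\mu=\Big\{z\in X:\|z\|\le\frac{3\mu(p-1)}{2N}\Big\}.
\end{equation*}
The following is \cite[Assumption 2.1]{HJW} without coercivity, which is not needed once $u^*$ is given.

\begin{Assumption}\label{ass:A}
There is $\rho\ge2$ such that $\A:X\to X'$ has the following properties.
\begin{itemize}
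\item[{\rm(i)}] For each $R>0$ there is $M>0$ with $\|\A(u)-\A(v)\|\le M\|u-v\|^{p-1}$ for $\|u\|,\|v\|\le R$.
\item[{\rm(ii)}] For each $R>0$ there is $m>0$ with $\ip{u-v}{\A(u)-\A(v)}\ge m\|u-v\|^\rho$ for $\|u\|,\|v\|\le R$.
\item[{\rm(iii)}] At each $u$ there is a bounded linear map $D\A(u):X\to X'$ with
\[
\|\A(u+w)-\A(u)-D\A(u)w\|=o(\|w\|),
\]
and $D\A-(D\A)^*$ is $N$-Lipschitz on $V_\mu$ in the operator norm.
\end{itemize}
\end{Assumption}

Condition (iii) excludes the $p$-Laplacian with $p<2$, which is homogeneous of degree $p-1$ and hence not differentiable at $0$. In fact, Assumption \ref{ass:A} can hold only for $p=2$; see Lemma \ref{lem:p2}. In order to treat $p<2$ as well, we work with the following assumption, which is weaker by the same lemma.

\begin{Assumption}\label{ass:B}
Conditions {\rm(i)} and {\rm(ii)} hold, and $\A=D\Psi+\B$, where $\Psi\in C^1(X)$, the operator $\B$ is G\^ateaux differentiable and Lipschitz on bounded sets, and $\Sigma:=D\B-(D\B)^*$ is $N$-Lipschitz on $V_\mu$.
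\end{Assumption}

The $p$-Laplacian on $W_0^{1,p}(\Omega)$ satisfies Assumption \ref{ass:B} with $\B=0$ and $\rho=2$; conditions (i) and (ii) are checked in \cite[Example 2.2]{HJW}.

\section{Iterative deep Ritz method (IDRM)}\label{sec:alg}

The method is built on the potential and the dual potential
\begin{equation*}
\Phi_\mu(z)=\int_0^1\ip{z}{\A(tz)}\,{\rm d}t+\mu\|z\|^2,\qquad
\Phi_\mu^*(r)=\sup_{z\in V_\mu}\{\ip{z}{r}-\Phi_\mu(z)\}.
\end{equation*}
For an iterate $u_k$, we write
\begin{equation*}
r_k=f-\A(u_k),\qquad g_k(z)=\ip{z}{r_k}-\Phi_\mu(z),\qquad E_k=\Phi_\mu^*(r_k)=\sup_{V_\mu}g_k\ge0 .
\end{equation*}
Given a step size $\lambda_k>0$, the surrogate loss is $L^k(u)=-g_k(\lambda_k(u-u_k))$, and $u_{k+1}$ minimizes it up to the learning error $\epsilon_M>0$:
\begin{equation}\label{eq:idrm}
w_k:=\lambda_k(u_{k+1}-u_k)\in V_\mu\qquad\text{and}\qquad g_k(w_k)\ge E_k-\epsilon_M .
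\end{equation}
In practice $u_{k+1}$ is a neural network, but only \eqref{eq:idrm} matters here. The iteration stops if $E_k=0$, in which case $u_k=u^*$ by Lemma \ref{lem:res}. We also keep \cite[Assumption 4.1]{HJW}.

\begin{Assumption}\label{ass:R}
The iterates are bounded: $\|u_k\|\le R$ for all $k$.
\end{Assumption}

We take $R\ge\max\{1,\|u^*\|\}$, and from now on $m$ and $M$ are the constants for this $R$.

\begin{Remark}
In \cite{HJW}, $E_k$ is written both as $\Phi_\mu^*(p_k)$ and as $-L^k(v_{k+1})$, where $v_{k+1}$ is the exact minimizer. The feasible set appears there in several forms. We use $u_k+\lambda_k^{-1}V_\mu$, which is the one required by \cite[Remark 4.1]{HJW} and by Step 1 of the proof there. The normalization $\A(0)=0$ is used tacitly in \cite[Lemma 6.2]{HJW}; without it, $u^*$ is not a fixed point of the exact iteration.
\end{Remark}

\section{Convergence results for IDRM}\label{sec:results}

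Let $\delta=p(p-1)-(\rho-1)^2$, assumed nonzero, and put
\begin{equation*}
\alpha=-\frac{\rho^2(\rho-1)-p^2(p-1)}{p\rho\delta},\qquad
\beta=\frac{(p-1)(\rho^2-p(\rho-1))}{\rho\delta},\qquad
\omega=\frac{p-1}{p(\rho-1)} .
\end{equation*}
For $c_{\rm t}>0$ and $0<\eta\le1$, define
\begin{equation}\label{eq:Delta}
\Delta(\eta)=\max\Big\{(2c_{\rm t}\eta^{-1})^{\frac{\rho(\rho-1)}{p(p-1)}}\epsilon_M,\ \big(2c_{\rm t}\eta^{-1}\epsilon_M^{1/\rho}\big)^{\frac1{\alpha+\beta}}\Big\}.
\end{equation}
The exponents $\alpha,\beta$ and the thresholds $\Delta_c=\Delta(1)$ and $\Delta_r=\Delta(\eta)$ are those of \cite{HJW}. The first result is \cite[Theorem 4.1]{HJW}, with the two norm bounds corrected.

\begin{Theorem}\label{thm:main}
Let Assumptions \ref{ass:A} and \ref{ass:R} hold. There are constants $c_{\rm s},c_{\rm t}>0$ such that the iteration \eqref{eq:idrm} with $\lambda_k=c_{\rm s}E_k^\alpha$ has the following properties.
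\begin{itemize}
\item[{\rm(i)}] Let $k^*=\sup\{k:E_j>\Delta(1)\text{ for }1\le j\le k\}$. Then $\{E_k\}_{k=1}^{k^*}$ is strictly decreasing.
\item[{\rm(ii)}] Let $\eta\in(0,1)$ and $k^{**}=\sup\{k:E_j\ge\Delta(\eta)\text{ for }0\le j\le k\}$. Then for $1\le k\le k^{**}$:
\begin{itemize}
\item[{\rm(a)}] if $p=\rho=2$, then $E_k\le q^{2k}E_0$ and $\|u_k-u^*\|\le Cq^k\|u_0-u^*\|$, with a constant $q\in(0,1)$;
\item[{\rm(b)}] if $0<\delta<1$, then $E_k\le Ck^{-\frac1{\beta-1}}$ and $\|u_k-u^*\|\le Ck^{-\frac{\omega}{\beta-1}}$.
\end{itemize}
\end{itemize}
\end{Theorem}

\begin{Remark}\label{rmk:printed}
The bounds printed in \cite{HJW} for (a) and (b) are
\begin{align}
\|u_k-u^*\|&\le(\eta q)^k\|u_0-u^*\|,\label{eq:pa}\\
\|u_k-u^*\|&\le C((1-\eta)k)^{-\frac1{\beta-1}}.\label{eq:pb}
\end{align}
The argument there arrives at
\begin{equation}\label{eq:old}
E_{k+1}\le E_k-(1-\eta)c_{\rm p}E_k^\beta\qquad\text{and}\qquad\|u_k-u^*\|\le CE_k^{\frac{p-1}{\rho(\rho-1)}} .
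\end{equation}
It then replaces the factor $1-(1-\eta)c_{\rm p}$ by $\eta c_{\rm p}$, and states the rates for $E_k$ as rates for $\|u_k-u^*\|$. Theorem \ref{thm:main}(ii) gives the rates that follow from \eqref{eq:old}, with no loss in $\eta$ and with the exponent $\omega\ge\frac{p-1}{\rho(\rho-1)}$. It differs from \eqref{eq:pa}--\eqref{eq:pb} by the absence of $\eta^k$, the prefactor $C$ in (a), and the exponent in (b). Section \ref{sec:examples} shows that the printed bounds fail in each of these three respects.
\end{Remark}

We deduce Theorem \ref{thm:main} from a result for a whole family of step sizes. For $a\ge0$, put
\begin{equation}\label{eq:exp}
\theta=a+\frac1p,\qquad b=\rho\theta-a=(\rho-1)\theta+\frac1p,\qquad\gamma=2b-2(p-1)\theta .
\end{equation}
Since $\rho\ge2\ge p$, we have $\gamma\ge1$ and $b\ge1$, and $b=1$ exactly when $p=\rho=2$ and $a=0$.

\begin{Theorem}\label{thm:general}
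Let Assumptions \ref{ass:B} and \ref{ass:R} hold, and let $\lambda_k=c_{\rm s}E_k^{-a}$, where
\begin{equation}\label{eq:adm}
b\le2(p-1)\theta .
\end{equation}
For every sufficiently large $c_{\rm s}$, there are $c_0>0$ and $c_{\rm p}\in(0,1)$ such that
\begin{equation}\label{eq:descent}
E_{k+1}\le E_k-c_{\rm p}E_k^b\qquad\text{whenever}\quad\epsilon_M\le c_0E_k^\gamma .
\end{equation}
If $k\ge1$ and $\epsilon_M\le c_0E_j^\gamma$ for all $0\le j<k$, then, with $q=\sqrt{1-c_{\rm p}}$,
\begin{align*}
E_k&\le q^{2k}E_0,&\|u_k-u^*\|&\le Cq^k\|u_0-u^*\|&&\text{if }b=1,\\
E_k&\le Ck^{-\frac1{b-1}},&\|u_k-u^*\|&\le Ck^{-\frac{\omega}{b-1}}&&\text{if }b>1.
\end{align*}
\end{Theorem}

\begin{Remark}
For $p<2$ and $\delta>0$, the proof below gives Theorem \ref{thm:main} under Assumption \ref{ass:B}, with $\alpha+\beta/(p-1)$ in place of $\alpha+\beta$ in \eqref{eq:Delta}. The same exponent results from Step 3 of the proof in \cite{HJW} once the Lipschitz bound on $\A$ used there is replaced by the assumed H\"older bound. Moreover, \eqref{eq:adm} can be met whenever $\rho<2p-1$. For the $p$-Laplacian this means $p>3/2$, whereas $\delta>0$ means $p>(1+\sqrt5)/2$.
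\end{Remark}

For $p=\rho=2$ and $a=0$, we have $\gamma=1$. Thus $E_k$ decreases until it is of order $\epsilon_M$, while $\Delta(1)$ is of order $\epsilon_M^{1/2}$. The order $\epsilon_M$ is optimal, since $u_{k+1}=u_k$ satisfies \eqref{eq:idrm} once $E_k\le\epsilon_M$. Finally, the smallest $a$ allowed by \eqref{eq:adm} restores the printed algebraic rate.

\begin{Corollary}\label{cor:rate}
Let Assumptions \ref{ass:A} and \ref{ass:R} hold, and let $0<\delta<1$. Then Theorem \ref{thm:general} applies with $a=\frac{\rho-2}{2(3-\rho)}$, and gives $\|u_k-u^*\|\le Ck^{-\frac1{\beta-1}}$.
\end{Corollary}

\section{Examples and discussions}\label{sec:examples}

The examples below disprove \eqref{eq:pa} and \eqref{eq:pb}; they are not used in the proofs. In both, $X=H^1(\Omega)$ with inner product $(\cdot,\cdot)$, $\A$ is linear and coercive, $f=0$, $u^*=0$, $\mu=\frac12$ and $N=1$. We take $u_0$ so small that the constraint $w_k\in V_\mu$ is inactive, and minimize $L^k$ exactly. Exact steps satisfy \eqref{eq:idrm} for every $\epsilon_M>0$, so for each fixed $\eta$ the index $k^{**}$ can be made arbitrarily large.

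The first example concerns the factor $\eta^k$ and the algebraic exponent.

\begin{Example}
Let $\ip{v}{\A(u)}=(u,v)$, i.e., $\A=-\Delta+1$ with a Neumann condition, and let $u_0\neq0$ be a constant function. Assumption \ref{ass:A} holds for every $\rho\ge2$, and
\[
\Phi_\mu(z)=\|z\|^2,\qquad E_k=\tfrac14\|u_k\|^2,\qquad u_{k+1}=\big(1-\tfrac1{2\lambda_k}\big)u_k .
\]
First take $\rho=2$ and any $c_{\rm s}>\frac12$, as the descent estimate of \cite{HJW} requires here. Then the iterates are nonzero and independent of $\eta$. Hence \eqref{eq:pa} fails for small $\eta$, even with a constant prefactor.

Next take $\rho=2.1$ and any $c_{\rm s}>0$. Then $\delta=0.79$, $\nu:=-2\alpha=0.512\ldots$ and $\beta=1.332\ldots$. For small $u_0$, the norms $x_k=\|u_k\|$ satisfy $x_{k+1}=x_k(1-cx_k^\nu)>0$ for some $c>0$. So $x_k\to0$ and $x_{k+1}^{-\nu}-x_k^{-\nu}\to\nu c$, which gives $x_k\sim(\nu ck)^{-1/\nu}$. Since $1/\nu<2$ and $1/(\beta-1)>3$, the bound \eqref{eq:pb} fails.
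\end{Example}

The second example shows that the error norm can increase, so that (a) needs a prefactor.

\begin{Example}
Let $\Omega=(0,\pi)$, $\rho=2$, $u_0=s(1+\cos x)$ with small $s>0$, and
\[
\ip{v}{\A(u)}=\int_0^\pi u'v'+3uv+30(uv'-u'v)\,{\rm d}x .
\]
Then $\Phi_\mu(z)=\int_0^\pi(z')^2+2z^2\,{\rm d}x$. For large $c_{\rm s}$ the iteration is a contraction in the Hilbert norm $\Phi_\mu^{1/2}$, so it stays bounded. The first step satisfies $\int_0^\pi2w_0'v'+4w_0v\,{\rm d}x=-\ip{v}{\A(u_0)}$ for all $v\in X$. For $v=3+4\cos x$, integration by parts turns this into
\[
12\,(w_0,1+\cos x)=s(60-17\pi)>0 .
\]
Thus $(w_0,u_0)>0$, and $\|u_1\|=\|u_0+w_0/c_{\rm s}\|>\|u_0\|$ whatever the value of $c_{\rm s}$.
\end{Example}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:general}}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:general}}

In this subsection, Assumptions \ref{ass:B} and \ref{ass:R} hold. By \cite[Proposition 3]{BCL}, all $x,y$ in an $L^p$ space with $1<p\le2$ satisfy
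\begin{equation}\label{eq:bcl}
\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2(p-1)\|y\|^2 .
\end{equation}
This applies to $X$, which embeds isometrically in an $L^p$ space because $|\nabla u|^p$ is a constant multiple of $\int_{S^{d-1}}|\nabla u\cdot e|^p\,{\rm d}e$. For $p=2$, it is the parallelogram law. We first transfer \eqref{eq:bcl} to the potential.

\begin{Lemma}\label{lem:mid}
Let $\kappa=\frac38\mu(p-1)$. For all $v,w\in V_\mu$,
\[
\Phi_\mu(v)+\Phi_\mu(w)-2\Phi_\mu\big(\tfrac{v+w}2\big)\ge\kappa\|v-w\|^2 .
\]
\end{Lemma}

\begin{proof}
Write $v=x+y$ and $w=x-y$. For $|s|\le1$, put $z=x+sy$ and
\[
\phi(s)=\Phi_\mu(z)-\mu\|z\|^2=\Psi(z)-\Psi(0)+\int_0^1\ip{z}{\B(tz)}\,{\rm d}t .
\]
The product rule gives $\partial_s\ip{z}{\B(tz)}=\partial_t\ip{ty}{\B(tz)}+t\ip{z}{\Sigma(tz)y}$, and $\ip{y}{\Sigma(tz)y}=0$ by skew symmetry. Since $\B$ is Lipschitz on bounded sets, we may differentiate under the integral, and obtain
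\[
\phi'(s)=\ip{y}{\A(z)}+\int_0^1t\ip{x}{\Sigma(tz)y}\,{\rm d}t .
\]
The first term is nondecreasing in $s$, as $\A$ is monotone. The second is Lipschitz in $s$ with constant $\frac N3\|x\|\|y\|^2\le\frac12\mu(p-1)\|y\|^2$. Hence
\[
\phi(1)+\phi(-1)-2\phi(0)=\int_0^1\big(\phi'(s)-\phi'(-s)\big)\,{\rm d}s\ge-\tfrac12\mu(p-1)\|y\|^2 .
\]
Adding $\mu$ times \eqref{eq:bcl} gives the lower bound $\frac32\mu(p-1)\|y\|^2=\kappa\|v-w\|^2$.
\end{proof}

The next lemma compares two consecutive iterates.

\begin{Lemma}\label{lem:step}
The function $g_k$ has a unique maximizer in $V_\mu$. With $\xi_k=\A(u_{k+1})-\A(u_k)$,
\begin{equation}\label{eq:step}
E_{k+1}\le E_k-\ip{w_k}{\xi_k}+\sqrt{\epsilon_M/\kappa}\,\|\xi_k\|+\frac{\|\xi_k\|^2}{4\kappa}.
\end{equation}
\end{Lemma}

\begin{proof}
By Lemma \ref{lem:mid}, $g_k(y)+g_k(z)\le2E_k-\kappa\|y-z\|^2$ for $y,z\in V_\mu$. So a maximizing sequence is Cauchy, and since $g_k$ is continuous, its limit $\bar w$ is a maximizer. Taking $y=\bar w$ gives
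\[
g_k(z)\le E_k-\kappa\|z-\bar w\|^2\qquad\text{for all }z\in V_\mu .
\]
In particular, $\bar w$ is unique, and $\|w_k-\bar w\|\le\sqrt{\epsilon_M/\kappa}$ by \eqref{eq:idrm}. For $z\in V_\mu$, we get
\[
g_{k+1}(z)=g_k(z)-\ip{z}{\xi_k}\le E_k-\ip{w_k}{\xi_k}+\|w_k-\bar w\|\|\xi_k\|+\big(\|z-\bar w\|\|\xi_k\|-\kappa\|z-\bar w\|^2\big).
\]
The last bracket is at most $\|\xi_k\|^2/(4\kappa)$. Taking the supremum over $z$ proves \eqref{eq:step}.
\end{proof}

Now we relate $E_k$ to the error and to the length of the step.

\begin{Lemma}\label{lem:res}
There are constants $C_0$ and $\bar E$, independent of the step sizes, such that
\begin{equation}\label{eq:res}
m\|u_k-u^*\|^{\rho-1}\le\|r_k\|\le C_0E_k^{1-1/p}\qquad\text{and}\qquad E_k\le\frac{M^2}{4\mu}\|u_k-u^*\|^{2(p-1)}\le\bar E .
\end{equation}
If $\epsilon_M\le E_k/2$, then $\|w_k\|\ge E_k^{1/p}/(2C_0)$.
\end{Lemma}

\begin{proof}
Since $r_k=\A(u^*)-\A(u_k)$, conditions (i) and (ii) give
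\[
m\|u_k-u^*\|^{\rho-1}\le\|r_k\|\le M\|u_k-u^*\|^{p-1}\le M(2R)^{p-1}.
\]
Since $\A(0)=0$, they also give $\Phi_\mu(z)\ge\mu\|z\|^2$ for all $z$, and $\Phi_\mu(z)\le K\|z\|^p$ for $\|z\|\le1$ and any $K\ge M+\mu$. The former implies $E_k\le\|r_k\|^2/(4\mu)$. Fix $K$ so large that, for every $k$, the number $t=(\|r_k\|/(2K))^{1/(p-1)}$ exceeds neither $1$ nor the radius of $V_\mu$. The supremum of $g_k$ over the sphere $\|z\|=t$ shows that
\[
E_k\ge t\|r_k\|-Kt^p=\tfrac12(2K)^{-\frac1{p-1}}\|r_k\|^{\frac p{p-1}} .
\]
This proves \eqref{eq:res}. If $\epsilon_M\le E_k/2$, then $E_k/2\le g_k(w_k)\le\|w_k\|\|r_k\|\le C_0\|w_k\|E_k^{1-1/p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
\textit{Step 1. Descent.} Suppose that $\epsilon_M\le c_0E_k^\gamma$, where $c_0\le\frac12\bar E^{1-\gamma}$. Then $\epsilon_M\le E_k/2$. Put $h=u_{k+1}-u_k=w_k/\lambda_k$ and $G=\ip{w_k}{\xi_k}$. By Lemma \ref{lem:res} and conditions (i) and (ii),
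\[
\|h\|\ge\frac{E_k^\theta}{2C_0c_{\rm s}},\qquad\|\xi_k\|\le M\|h\|^{p-1},\qquad G\ge m\lambda_k\|h\|^\rho>0 .
\]
For $j=0,1,2$ we have $j(p-1)\le\rho$, and therefore
\begin{equation}\label{eq:ratio}
\frac{\|\xi_k\|^j}{G}\le\frac{M^j}{m\lambda_k}\|h\|^{j(p-1)-\rho}\le C_1\,c_{\rm s}^{\,\rho-1-j(p-1)}\,E_k^{\,j(p-1)\theta-b},
\end{equation}
with $C_1$ independent of $c_{\rm s}$ and $c_0$. The three cases of \eqref{eq:ratio} fix the three constants in turn.
\begin{itemize}
\item For $j=2$, the exponent of $c_{\rm s}$ is negative and that of $E_k$ is nonnegative, because $(\rho-1)\theta<b\le2(p-1)\theta$. As $E_k\le\bar E$, we get $\|\xi_k\|^2/(4\kappa)\le G/4$ for all large $c_{\rm s}$.
\item For $j=1$, the exponent of $E_k$ is $-\gamma/2$. So $\sqrt{\epsilon_M/\kappa}\,\|\xi_k\|\le\sqrt{c_0/\kappa}\,C_1c_{\rm s}^{\rho-p}G\le G/4$ for small $c_0$.
\item For $j=0$, we get $G\ge2c_{\rm p}E_k^b$ for a small $c_{\rm p}\in(0,1)$.
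\end{itemize}
Now \eqref{eq:step} yields $E_{k+1}\le E_k-G/2\le E_k-c_{\rm p}E_k^b$, which is \eqref{eq:descent}.

\medskip\noindent\textit{Step 2. Rates.} If $b=1$, then \eqref{eq:descent} gives $E_k\le q^{2k}E_0$. If $b>1$, we may assume $E_k>0$. By the convexity of $t\mapsto t^{1-b}$,
\[
E_{j+1}^{1-b}-E_j^{1-b}\ge(b-1)E_j^{-b}(E_j-E_{j+1})\ge(b-1)c_{\rm p}\qquad(0\le j<k),
\]
and summing gives $E_k\le((b-1)c_{\rm p}k)^{-1/(b-1)}$. The norm bounds follow from \eqref{eq:res}: we always have $\|u_k-u^*\|\le CE_k^\omega$, and for $b=1$ also $\omega=\frac12$ and $E_0\le C\|u_0-u^*\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

It remains to match the assumptions and the exponents. The next lemma adapts the classical disjoint support obstruction to smoothness in $L^p$; cf.\ \cite{BF66}.

\begin{Lemma}\label{lem:p2}
Assumption \ref{ass:A} implies that $p=2$ and that Assumption \ref{ass:B} holds.
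\end{Lemma}

\begin{proof}
By (iii), $\|\A(z)\|\le C\|z\|$ for small $z$. Take $z_1,\dots,z_n\in C_c^\infty(\Omega)$ with disjoint supports and $\|z_i\|=n^{-1/p}$. Their sum $z$ has norm $1$. By (ii) and the integral form of $\A$, for all large $n$,
\[
m\le\ip{z}{\A(z)}=\sum_{i=1}^n\ip{z_i}{\A(z_i)}\le Cn^{1-2/p}.
\]
Hence $p=2$. Then (i) is a Lipschitz condition, and we take $\Psi=0$ and $\B=\A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\delta>0$ and $a=-\alpha$. Then $a\ge0$, as $\rho\ge p$. The definitions of $\alpha$ and $\beta$ give
\[
\beta=\frac\rho p+(\rho-1)a=\frac{p(p-1)}{\rho-1}\Big(a+\frac1\rho\Big).
\]
The first identity says that $b=\beta$. The second gives \eqref{eq:adm}, since $p/(\rho-1)\le2$ and $1/\rho\le1/p$. So Theorem \ref{thm:general} applies, and we fix $c_{\rm s}$ and $c_0$ accordingly. With $\sigma=\alpha+\beta/(p-1)$, we have
\[
1\le\gamma=2(p-1)\big(\sigma-\tfrac1p\big)\le\rho\sigma ,
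\]
and $\sigma=\alpha+\beta$ by Lemma \ref{lem:p2}. Thus, for any $\eta\in(0,1]$, the inequality $E_k\ge\Delta(\eta)$ implies
\[
\epsilon_M\le(2c_{\rm t})^{-\rho}E_k^{\rho\sigma}\le(2c_{\rm t})^{-\rho}\bar E^{\rho\sigma-\gamma}E_k^\gamma\le c_0E_k^\gamma ,
\]
once $c_{\rm t}$ is large. Both (i) and (ii) now follow from Theorem \ref{thm:general}.

The case $\delta<0$ concerns only (i). It is left aside in the proof in \cite{HJW}, and there the assertion holds vacuously. Indeed,
\[
p\alpha-1=\frac{\rho(\rho-1)+p(p-1)(\rho-p)}{\rho|\delta|}>0 .
\]
Take $c_{\rm t}\ge1$, so that $\Delta(1)\ge2\epsilon_M$, and take $c_{\rm s}$ small. If $E_k>\Delta(1)$, then Lemma \ref{lem:res} gives $\|u_{k+1}-u_k\|\ge\bar E^{1/p-\alpha}/(2C_0c_{\rm s})>2R$, which Assumption \ref{ass:R} rules out.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
By Lemma \ref{lem:p2}, $p=2$. With $t=\rho-2>0$, we have $\delta=1-2t-t^2>0$ and $b=2\theta=1/(1-t)$, so \eqref{eq:adm} holds. Moreover,
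\[
\frac{\omega}{b-1}=\frac{1-t}{2t(1+t)}\ge\frac{(2+t)\delta}{t(5+5t+t^2)}=\frac1{\beta-1},
\]
because $\delta\le1-t$, and $2(1+t)(2+t)\le5+5t+t^2$ whenever $t+t^2\le1$.
\end{proof}

\begin{Remark}
The derivative in Assumption \ref{ass:A}(iii) is defined as in \cite{HJW}, where it is called a G\^ateaux derivative. The results also hold under the usual, directional, meaning of that term. Only the bound $\|\A(z)\|\le C\|z\|$ near $0$ in Lemma \ref{lem:p2} needs checking, and it follows by the argument of Borwein and Fitzpatrick \cite{BF89}. Let $\psi(x)=\sup\{t^{-1}\ip{x-h}{\A(th)}:\|h\|\le1,\ 0<t\le1\}$. This function is convex and lower semicontinuous, and it is finite because $\ip{x-h}{\A(th)}\le\ip{x-h}{\A(tx)}$. Hence $\psi(x)\le C$ on some ball $\|x\|\le2\tau\le2$, which gives $\tau\|\A(th)\|\le Ct$ for $\|h\|=\tau$ and $0<t\le1$.
\end{Remark}

\section{Conclusion}

We have derived the convergence of IDRM from a midpoint inequality for the potential and a lower bound for the dual potential. The argument gives the monotone decay asserted in \cite{HJW} and corrected forms of its two error bounds, and it extends to the $p$-Laplacian with $3/2<p<2$. We have not determined the optimal algebraic rates, and the range $\rho\ge2p-1$ is not covered by Theorem \ref{thm:general}. Both are natural topics for further study.

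\end{document}
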